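# Sharp Thresholds for the Extended Multiple-Set Split Equality Common Fixed-Point Problem with Lipschitz $k$-Quasi-Pseudocontractive Operators

Claude

*Autonomous unpublished manuscript*

We consider the extended multiple-set split equality common fixed-point problem in real Hilbert spaces for $L$-Lipschitz operators, $L>1$, satisfying $\|Tx-x^*\|^2\le\|x-x^*\|^2+k\|x-Tx\|^2$ at their fixed points $x^*$. Li, Zhou, and Che obtained weak convergence for $k=1$. Under their other hypotheses (consistency, demiclosedness, and subgradients bounded on bounded sets), we give an explicit algorithm that converges weakly for every $k<(L+1)/(L-1)$, together with strongly convergent variants. The algorithms use $L$ and $k$ but no operator norms. With $m\ge2$ evaluations of each active operator per iteration, they cover all $k$ below the largest eigenvalue of the matrix $(L^{-|s-t|})_{s,t=1}^m$. This threshold is sharp: at or above it, in dimension at least $2m+2$, no deterministic method can guarantee to get closer to a fixed point with its first $m$ evaluations. For $k\ge(L+1)/(L-1)$, no deterministic method based on evaluations converges weakly for all such operators on a nonseparable space.

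## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and write $I$ for the identity and $\operatorname{Fix}(T)$ for the fixed-point set of $T$. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under a bounded linear operator lies in another. Censor and Segal [2] replaced the sets by fixed-point sets, Moudafi [3] introduced the split equality form, and Zhao and Wang [4] treated finite families of quasi-nonexpansive operators. Li, Zhou, and Che [5] considered the extended multiple-set split equality common fixed-point problem (EMSECFP):

$$\text{find } x\in\bigcap_{i=1}^p\operatorname{Fix}(S_i),\quad y\in\bigcap_{j=1}^r\operatorname{Fix}(T_j)\quad\text{with } Ax=By\in K. \tag{1}$$

Here $S_i$ acts on $H_1$, $T_j$ acts on $H_2$, the operators $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear, and $K$ is a sublevel set of a convex function.

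The operator classes in this literature are ordered by the constant $k$ in

$$\|Tx-x^*\|^2\le\|x-x^*\|^2+k\|x-Tx\|^2,\qquad x^*\in\operatorname{Fix}(T). \tag{2}$$

Quasi-nonexpansive operators have $k=0$, demicontractive operators have $k<1$, and quasi-pseudocontractive operators have $k=1$. For $L$-Lipschitz operators with $k=1$, the usual tool is Ishikawa's two-evaluation step [6],

$$(1-\xi)I+\xi T((1-\eta)I+\eta T),\qquad 0<\xi<\eta<\frac1{1+\sqrt{1+L^2}}. \tag{3}$$

Chang, Wang, and Qin [7] applied it to the split equality problem. The main result of [5], Theorem 8, uses it in parallel for the $S_i$ and cyclically for the $T_j$, and gives weak convergence to a solution of (1). Strongly convergent methods for related split problems are also known [8, 9], again for $k=1$.

Values $k>1$ have been studied in min-max optimization. With $F=I-T$ and $\rho=(k-1)/2$, inequality (2) is the weak Minty condition of Diakonikolas, Daskalakis, and Jordan [10],

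$$\langle Fx,x-x^*\rangle\ge-\rho\|Fx\|^2. \tag{4}$$

For one $M$-Lipschitz operator $F$, Pethick et al. [11] reached $\rho M<1/2$ with two evaluations per step and showed this to be tight for their scheme. Fan, Li, and Chen [12] reached $\rho M<1-1/e$ with several exploration steps. The best range known to us is $\rho M<1$, obtained in [13, 14] by approximating a resolvent with an inner loop of length about $(1-\rho M)^{-1}$, up to logarithms. In our setting $M=1+L$, so these results cover $k<(L+2)/(L+1)$ with two evaluations and $k<(L+3)/(L+1)$ with inner loops.

This paper determines how large $k$ can be for each number $m$ of evaluations. The answer is the largest eigenvalue $\kappa_m(L)$ of $(L^{-|s-t|})_{s,t=1}^m$, and

$$1=\kappa_1(L)<\kappa_2(L)=1+\frac1L<\kappa_3(L)<\cdots\longrightarrow\frac{L+1}{L-1}. \tag{5}$$

We replace (3) by an explicit step with $m$ evaluations and obtain the conclusion of [5, Theorem 8] for all $k<\kappa_m(L)$ (Theorem 8 below). Thus the operator class is enlarged already at the cost of (3). Theorem 9 gives strong convergence. Theorem 10 shows, for deterministic methods that access $T$ through its values, that the thresholds in (5) cannot be raised.

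Several ingredients come from earlier work. Our step combines the nested form of the Ishikawa and Noor iterations [6, 15] with an extragradient update [16]. The telescoping of consecutive Lipschitz inequalities is modeled on the tight analyses of Halpern's iteration [17, 18], and the lower bounds use Nemirovsky's resisting-oracle technique [19]. The limit in (5) is the value that the relaxed proximal point method [20] would give with exact resolvents of $I-T$, which exist for parameters below $1/(L-1)$. To our knowledge, the coefficients of the step, the thresholds for finitely many evaluations, and the matching examples are new.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The solution set of (1) is $\Omega$, and $H$ is a real Hilbert space.

**Definition 1.** An operator $T:H\to H$ is *$k$-quasi-pseudocontractive* if $\operatorname{Fix}(T)\ne\emptyset$ and (2) holds for all $x\in H$ and $x^*\in\operatorname{Fix}(T)$. An equivalent form of (2) is

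$$2\langle x-Tx,x-x^*\rangle\ge(1-k)\|x-Tx\|^2. \tag{6}$$

**Definition 2.** The operator $I-T$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 3** (see [21]). *Let $C\subset H$ be nonempty, closed, and convex.*

*(i) $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $x\in H$ and $z\in C$.*

*(ii) If $\{\|z_n-z\|\}$ is nonincreasing for each $z\in C$ and all weak cluster points of $\{z_n\}$ lie in $C$, then $\{z_n\}$ converges weakly to a point of $C$.*

For $L>1$, $m\ge1$, and $\varphi\in[-\pi,\pi]$, put

$$\mathcal P_L(\varphi)=\frac{L^2-1}{L^2+1-2L\cos\varphi},\qquad \Phi(\varphi)=(m+1)\varphi+2\arg(L-e^{-\mathrm i\varphi}), \tag{7}$$

with the argument in $(-\pi/2,\pi/2)$. The function $\Phi$ is odd, $\Phi'=m+\mathcal P_L>0$, and the argument is positive on $(0,\pi)$. Hence $\Phi(\theta)=\pi$ has exactly one solution $\theta_m(L)$, and $0<\theta_m(L)<\pi/(m+1)$. Define

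$$\kappa_m(L)=\mathcal P_L(\theta_m(L)). \tag{8}$$

**Lemma 4.** *Let $\theta=\theta_m(L)$, $\kappa=\kappa_m(L)$, and $s_t=\sin t\theta$. Then*

$$\frac{s_{m-1}}{Ls_m}=1-\frac1\kappa,\qquad \frac{Ls_{m+1}}{s_m}=1+\frac1\kappa. \tag{9}$$

*Moreover, $\kappa_m(L)$ is continuous in $L$, is the largest eigenvalue of $(L^{-|s-t|})_{s,t=1}^m$, and satisfies (5) and*

$$0<\frac{L+1}{L-1}-\kappa_m(L)\le\frac{\pi^2L(L+1)}{(L-1)^3(m+1)^2}. \tag{10}$$

*Proof.* Since $\Phi(\theta)=\pi$, the number $e^{\mathrm i(m+1)\theta}(L-e^{-\mathrm i\theta})^2$ is real. Therefore

$$L^2\sin(m+1)\theta-2L\sin m\theta+\sin(m-1)\theta=0. \tag{11}$$

With $\eta=s_{m-1}/(Ls_m)$, this reads $Ls_{m+1}/s_m=2-\eta$. The identity $s_{m+1}+s_{m-1}=2s_m\cos\theta$ then gives $(2-\eta)/L+L\eta=2\cos\theta$, that is, $1-\eta=1/\kappa$. This proves (9).

For $m=1$ we have $\eta=0$, so $\kappa=1$. For $m=2$ we have $2\cos\theta=1/(L\eta)$, so $L\eta=1-\eta$ and $\kappa=1+1/L$. The angle $\theta_m(L)$ is continuous in $L$ by the implicit function theorem and strictly decreasing in $m$. Since $\mathcal P_L$ is strictly decreasing on $[0,\pi]$ and

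$$\mathcal P_L(0)-\mathcal P_L(\theta)\le\frac{2L(L^2-1)(1-\cos\theta)}{(L-1)^4},$$

we obtain (5) and (10).

Finally, Kac, Murdock, and Szegő [22] showed that the eigenvalues of the matrix are the values of $\mathcal P_L$ at the roots of (11) in $(0,\pi)$. These roots are the points where $\Phi\in\pi\mathbb Z$, and the smallest is $\theta_m(L)$. $\square$

The next two lemmas contain the new estimate.

**Lemma 5.** *Let $m\ge2$, $0<\theta<\pi/m$, $s_t=\sin t\theta$, and $\lambda_t=s_t/s_{t+1}$ for $0\le t\le m-1$. For any $g_0,\dots,g_{m-1}\in H$, with $g_{-1}=0$,*

$$\begin{aligned}&\sum_{t=1}^{m-1}\frac{s_ts_{t+1}}{s_{m-1}s_m}\Big(\|\lambda_tg_{t-1}-\lambda_{t-1}g_{t-2}\|^2-\|g_t-g_{t-1}\|^2\Big)\\&\qquad=2\langle g_{m-1},g_{m-2}\rangle-\|g_{m-1}\|^2-\frac{s_{m-1}s_{m+1}}{s_m^2}\|g_{m-2}\|^2.\end{aligned} \tag{12}$$

*Proof.* Write $a_t=\|g_t\|^2$ and $c_t=\langle g_t,g_{t-1}\rangle$. Set $E_0=0$ and

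$$E_t=s_ts_{t+1}(2c_t-a_t)-\frac{s_t^2s_{t+2}}{s_{t+1}}a_{t-1},\qquad 1\le t\le m-1.$$

The $t$-th bracket in (12), multiplied by $s_ts_{t+1}$, equals

$$s_ts_{t+1}(2c_t-a_t)+\frac{s_t(s_t^2-s_{t+1}^2)}{s_{t+1}}a_{t-1}-2s_{t-1}s_tc_{t-1}+\frac{s_{t-1}^2s_{t+1}}{s_t}a_{t-2}.$$

Because $s_t^2-s_{t-1}s_{t+1}=\sin^2\theta=s_{t+1}^2-s_ts_{t+2}$, the coefficient of $a_{t-1}$ is $s_{t-1}s_t-s_t^2s_{t+2}/s_{t+1}$. The whole expression is therefore $E_t-E_{t-1}$. This includes $t=1$, since $s_0=0$. Summing and dividing by $s_{m-1}s_m$ gives (12). $\square$

Given $m\ge2$, $\ell>1$, and $\xi>0$, take $\theta=\theta_m(\ell)$ and $s_t=\sin t\theta$. For $T:H\to H$ define

$$\begin{gathered}\eta_t=\frac{s_t}{\ell s_{t+1}},\qquad W_0=I,\qquad W_t=(1-\eta_t)I+\eta_tTW_{t-1}\quad(1\le t\le m-1),\\ U_T=I-\xi(I-T)W_{m-1}.\end{gathered} \tag{13}$$

Computing $U_Tx$ takes $m$ evaluations of $T$. For $m=2$, the only inner coefficient is $\eta_1=1/(1+\ell)$.

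**Lemma 6.** *Let $T$ be $L$-Lipschitz and $k$-quasi-pseudocontractive, with $\ell\ge L>1$. Put*

$$\kappa=\kappa_m(\ell),\qquad \mu=(\kappa-1)(\ell^2-L^2)\,\eta_1^2\,\frac{s_1s_2}{s_{m-1}s_m}.$$

*For $x\in H$, $y=W_{m-1}x$, and $x^*\in\operatorname{Fix}(T)$,*

$$\|U_Tx-x^*\|^2\le\|x-x^*\|^2-\xi(\kappa-k-\xi)\|y-Ty\|^2-\xi\mu\|x-Tx\|^2. \tag{14}$$

*If $\ell>L$ and $0<\xi<\kappa-k$, then $\operatorname{Fix}(T)$ is closed and convex, and*

$$\|U_Tx-x^*\|^2\le\|x-x^*\|^2-c_0\big(\|U_Tx-x\|^2+\|Tx-x\|^2\big), \tag{15}$$

*where $c_0=\min\{(\kappa-k-\xi)/\xi,\ \xi\mu\}>0$.*

*Proof.* Apply Lemma 5 to $g_t=TW_tx-x$. With $\eta_0=0$, we have $W_tx-x=\eta_tg_{t-1}$ and $\lambda_t=\ell\eta_t$. Hence the $t$-th bracket in (12) is

$$\ell^2\|W_tx-W_{t-1}x\|^2-\|TW_tx-TW_{t-1}x\|^2\ge0.$$

The first bracket is at least $(\ell^2-L^2)\eta_1^2\|x-Tx\|^2$.

Write $\eta=\eta_{m-1}$. By (9), with $\ell$ in place of $L$, we have $\kappa\eta=\kappa-1$ and $s_{m-1}s_{m+1}/s_m^2=\eta(\kappa+1)/\kappa$. Multiplying (12) by $\kappa-1$ yields

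$$\begin{aligned}\mu\|x-Tx\|^2&\le2\kappa\eta\langle g_{m-1},g_{m-2}\rangle-(\kappa-1)\|g_{m-1}\|^2-(\kappa+1)\eta^2\|g_{m-2}\|^2\\&=\|g_{m-1}\|^2-\|\eta g_{m-2}\|^2-\kappa\|g_{m-1}-\eta g_{m-2}\|^2\\&=\|Ty-x\|^2-\|y-x\|^2-\kappa\|y-Ty\|^2\\&=2\langle y-Ty,x-y\rangle-(\kappa-1)\|y-Ty\|^2.\end{aligned}$$

Combining this with (6) at the point $y$, we get

$$2\langle y-Ty,x-x^*\rangle\ge(\kappa-k)\|y-Ty\|^2+\mu\|x-Tx\|^2.$$

Expanding $\|x-\xi(y-Ty)-x^*\|^2$ proves (14), and (15) follows.

For fixed $x$, (15) is an affine inequality in $x^*$. A point $x^*$ satisfying it for every $x$ is fixed by $T$, as the choice $x=x^*$ shows. Thus $\operatorname{Fix}(T)$ is an intersection of closed convex sets. $\square$

## 3. Main Results

The convergence theorems use the following hypotheses.

**Assumption 7.**

(i) $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear, and $\Omega\ne\emptyset$.

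(ii) $K=\{z:h(z)\le0\}$, where $h:H_3\to\mathbb R$ is convex and subdifferentiable and $\partial h$ is bounded on bounded sets.

(iii) All $S_i$ and $T_j$ are $L$-Lipschitz and $k$-quasi-pseudocontractive, with $L>1$ and $k<(L+1)/(L-1)$.

(iv) $U_i=U_{S_i}$ and $V_j=U_{T_j}$ are given by (13), with $m\ge2$, $\ell>L$, and $0<\xi<\kappa_m(\ell)-k$.

(v) The weights $\alpha_n^i,\beta_n^j\ge0$ satisfy $\sum_{i=0}^p\alpha_n^i=\sum_{j=0}^r\beta_n^j=1$. There are $\sigma>0$ and $N\ge1$ such that, for all large $n$ and all $i,j\ge1$,

$$\max_{n\le n'<n+N}\alpha_{n'}^i\ge\sigma,\qquad\max_{n\le n'<n+N}\beta_{n'}^j\ge\sigma.$$

By Lemma 4, condition (iv) can be met for every $m\ge2$ with $k<\kappa_m(L)$, and (iii) guarantees such an $m$. For $k\le1$, one may take $m=2$ and any $\ell>L$. Requiring $L>1$ loses nothing, since a Lipschitz constant may be enlarged. Condition (v) contains both parallel–cyclic patterns of [5, Theorems 8 and 9].

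Given $z_n=(x_n,y_n)$, put $b_n=(Ax_n+By_n)/2$, choose $\varsigma_n\in\partial h(b_n)$, and compute $z_n^+=(x_n^+,y_n^+)$ by

$$\begin{aligned}K_n&=\{z\in H_3:h(b_n)+\langle\varsigma_n,z-b_n\rangle\le0\},&\omega_n&=P_{K_n}b_n,\\u_n&=x_n-\gamma_nA^*(Ax_n-\omega_n),&x_n^+&=\alpha_n^0u_n+\sum_{i=1}^p\alpha_n^iU_iu_n,\\v_n&=y_n-\gamma_nB^*(By_n-\omega_n),&y_n^+&=\beta_n^0v_n+\sum_{j=1}^r\beta_n^jV_jv_n.\end{aligned} \tag{16}$$

The treatment of $A$, $B$, and $K$ in (16) is that of [5]. To specify the stepsize, fix $\delta\in(0,1)$ and set

$$\varepsilon_n=\|Ax_n-\omega_n\|^2+\|By_n-\omega_n\|^2,\qquad G_n=\big(A^*(Ax_n-\omega_n),\,B^*(By_n-\omega_n)\big).$$

If $G_n=0$, take $\gamma_n=1$. Otherwise choose

$$\delta\min\Big\{1,\frac{\varepsilon_n}{\|G_n\|^2}\Big\}\le\gamma_n\le(2-\delta)\frac{\varepsilon_n}{\|G_n\|^2}. \tag{17}$$

**Theorem 8.** *Suppose that Assumption 7 holds and that all $I-S_i$ and $I-T_j$ are demiclosed at $0$. Start from any $z_0\in H_1\times H_2$ and set $z_{n+1}=z_n^+$. Then there is $(\bar x,\bar y)\in\Omega$ such that*

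$$(x_n,y_n)\rightharpoonup(\bar x,\bar y),\qquad(u_n,v_n)\rightharpoonup(\bar x,\bar y),\qquad\omega_n\rightharpoonup A\bar x=B\bar y.$$

*Proof.* Being subdifferentiable everywhere, $h$ is a supremum of continuous affine functions and so is weakly lower semicontinuous. Together with Lemma 6, this shows that $\Omega$ is closed and convex.

*Step 1: a descent inequality.* Let $z^*=(x^*,y^*)\in\Omega$, $\omega^*=Ax^*=By^*$, and $w_n=(u_n,v_n)$. The subgradient inequality gives $\omega^*\in K\subset K_n$. By Lemma 3(i),

$$\langle G_n,z_n-z^*\rangle=\varepsilon_n+2\langle b_n-\omega_n,\omega_n-\omega^*\rangle\ge\varepsilon_n.$$

In particular, $G_n=0$ implies $\varepsilon_n=0$. Since $w_n=z_n-\gamma_nG_n$, rule (17) gives

$$\|w_n-z^*\|^2\le\|z_n-z^*\|^2-\delta\gamma_n\varepsilon_n,\qquad\|w_n-z_n\|^2\le2\gamma_n\varepsilon_n. \tag{18}$$

It also gives $\gamma_n\ge\underline\gamma:=\delta/\max\{1,\|A\|^2,\|B\|^2\}$. Define

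$$\begin{aligned}R_n={}&\varepsilon_n+\|w_n-z_n\|^2+\sum_{i=1}^p\alpha_n^i\big(\|U_iu_n-u_n\|^2+\|S_iu_n-u_n\|^2\big)\\&+\sum_{j=1}^r\beta_n^j\big(\|V_jv_n-v_n\|^2+\|T_jv_n-v_n\|^2\big).\end{aligned}$$

By (15), (18), and convexity of the squared norm,

$$\|z_n^+-z^*\|^2\le\|z_n-z^*\|^2-cR_n,\qquad\|z_n^+-z_n\|^2\le2R_n, \tag{19}$$

where $c=\min\{c_0,\delta/4,\delta\underline\gamma/2\}$. These inequalities hold however $z_n$ was obtained.

*Step 2: cluster points.* Consider any bounded sequence $\{z_n\}$ for which

$$R_n\to0,\qquad z_{n+1}-z_n\to0. \tag{20}$$

Fix $i\ge1$. For large $n$, choose $n'\in[n,n+N)$ with $\alpha_{n'}^i\ge\sigma$. By (20), $S_iu_{n'}-u_{n'}\to0$ and $u_{n'}-x_n\to0$. Since $S_i$ is Lipschitz, $S_ix_n-x_n\to0$. The same argument applies to each $T_j$.

Furthermore, $\omega_n\in K_n$ implies $h(b_n)\le\|\varsigma_n\|\,\|b_n-\omega_n\|$, and $\{\varsigma_n\}$ is bounded. Since $\varepsilon_n\to0$, we conclude that

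$$S_ix_n-x_n\to0,\quad T_jy_n-y_n\to0,\quad Ax_n-By_n\to0,\quad\limsup_{n\to\infty}h(b_n)\le0. \tag{21}$$

By demiclosedness, weak continuity of $A$ and $B$, and weak lower semicontinuity of $h$, every weak cluster point of $\{z_n\}$ belongs to $\Omega$. For a strong cluster point, this conclusion needs only continuity of the $S_i$ and $T_j$ in place of demiclosedness.

*Step 3: convergence.* Now let $z_{n+1}=z_n^+$. By (19), $\{\|z_n-z^*\|\}$ is nonincreasing for every $z^*\in\Omega$, $\sum_nR_n<\infty$, and (20) holds. Step 2 and Lemma 3(ii) give $z_n\rightharpoonup(\bar x,\bar y)\in\Omega$. The other two limits follow from $w_n-z_n\to0$ and $Ax_n-\omega_n\to0$. $\square$

Inequality (19) also allows us to apply Haugazeau's method [21] and the shrinking projection method [23]. That the latter can dispense with demiclosedness is known from [24]. Put

$$C_n=\{z:\|z_n^+-z\|\le\|z_n-z\|\},\qquad Q_n=\{z:\langle z-z_n,z_0-z_n\rangle\le0\}.$$

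**Theorem 9.** *Suppose that Assumption 7 holds. Start from any $z_0$ and set $z_{n+1}=P_{D_n}z_0$. Then $z_n\to P_\Omega z_0$ in each of the following cases:*

*(i) $D_n=C_n\cap Q_n$, and all $I-S_i$ and $I-T_j$ are demiclosed at $0$;*

*(ii) $D_n=C_0\cap\dots\cap C_n$, with no demiclosedness assumption.*

*Proof.* By (19), Lemma 3(i), and induction, $\Omega\subset D_n\subset C_n\cap Q_n$ in both cases. Hence the iteration is well defined. With $\hat z=P_\Omega z_0$,

$$\|z_n-z_0\|^2+\|z_{n+1}-z_n\|^2\le\|z_{n+1}-z_0\|^2\le\|\hat z-z_0\|^2. \tag{22}$$

Thus $\{z_n\}$ is bounded and $z_{n+1}-z_n\to0$. Since $z_{n+1}\in C_n$, we have $\|z_n^+-z_n\|\le2\|z_{n+1}-z_n\|\to0$. The first inequality in (19) now gives $R_n\to0$, so Step 2 above applies.

In case (i), every weak cluster point lies in $\Omega$ and, by (22), equals $\hat z$. Hence $z_n\rightharpoonup\hat z$. The bound $\|z_n-z_0\|\le\|\hat z-z_0\|$ makes the convergence strong.

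In case (ii), $z_{n'}\in Q_n$ for all $n'>n$, so

$$\|z_{n'}-z_n\|^2\le\|z_{n'}-z_0\|^2-\|z_n-z_0\|^2.$$

The sequence is therefore Cauchy. Its limit lies in $\Omega$ by Step 2 and equals $\hat z$ by (22). $\square$

We turn to sharpness. If $B=0$, $h\equiv0$, $S_i=I$, and $r=1$, the $y$-part of (1) is the fixed-point problem for $T=T_1$. It therefore suffices to prove lower bounds for one operator. Let $\mathcal T(L,k)$ be the class of $L$-Lipschitz $k$-quasi-pseudocontractive operators $T$ with $I-T$ demiclosed at $0$.

A *deterministic method* produces points $q_1,q_2,\dots$, where $q_t$ is an arbitrary function of $L$, $k$, the starting point $x_0$, and $Tq_1,\dots,Tq_{t-1}$. This list includes all iterates and auxiliary points. The output after $m$ evaluations is $q_{m+1}$.

An *$m$-stage step* is a map

$$x\mapsto x+\sum_{t=1}^m\tau_t(Tq_t-q_t),\qquad q_t=x+\sum_{s<t}\tau_{ts}(Tq_s-q_s),$$

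with fixed real coefficients. The steps (3) and (13), and their relaxations, have this form.

**Theorem 10.** *Let $L>1$ and $m\ge1$.*

*(i) Suppose that $k\ge\kappa_m(L)$ and $\dim H\ge2m+2$. For every deterministic method and every $x_0$, there is $T\in\mathcal T(L,k)$ with a unique fixed point $x^*$ such that $\|x_0-x^*\|=1$ and*

$$\|q_{m+1}-x^*\|^2=1+\|q_{m+1}-x_0\|^2,\qquad\|q_{m+1}-Tq_{m+1}\|\ge L-1.$$

*(ii) Suppose that $k\ge\kappa_m(L)$. There are a linear $T\in\mathcal T(L,k)$ on $\mathbb R^{m+1}$ and a starting point from which the iterates of every $m$-stage step stay at distance at least $1$ from $\operatorname{Fix}(T)$.*

*(iii) Suppose that $k\ge(L+1)/(L-1)$. On a separable infinite-dimensional $H$, some $T\in\mathcal T(L,k)$ leaves invariant a closed hyperplane through $0$ that contains no fixed point. Consequently, no method that starts at $0$ and uses only linear combinations and evaluations of $T$ converges weakly to a fixed point of $T$. If $H$ is nonseparable, then for every deterministic method and every $x_0$ there is $T\in\mathcal T(L,k)$ for which no weak cluster point of $\{q_t\}$ is a fixed point.*

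*Proof.* All operators constructed below are continuous and affine, so demiclosedness is automatic. Put $a=1/L$ and $b=\sqrt{1-a^2}$. On a space with orthonormal basis $e_1,\dots,e_{m+1}$, define an orthogonal operator $J$ by

$$Je_t=e_{t+1}\quad(1\le t<m),\qquad Je_m=ae_1+be_{m+1},\qquad Je_{m+1}=ae_{m+1}-be_1.$$

Let $v$ be a complex eigenvector with eigenvalue $\zeta=e^{\mathrm i\varphi}$, $|\varphi|\le\pi$. Then $v_t=\zeta^{m-t}v_m$ for $t\le m$, and

$$(\zeta^m-a)v_m+bv_{m+1}=0,\qquad-bv_m+(\zeta-a)v_{m+1}=0.$$

Since $(v_m,v_{m+1})\ne0$, the determinant $\zeta^m(\zeta-a)+1-a\zeta$ vanishes. Equivalently, $\zeta^{m+1}(L-\bar\zeta)=-(L-\zeta)$, or $e^{\mathrm i\Phi(\varphi)}=-1$. As $\Phi$ is odd and increasing, $|\varphi|\ge\theta_m(L)$. Hence

$$|1-L\zeta|^2=\frac{L^2-1}{\mathcal P_L(\varphi)}\ge\frac{L^2-1}{\kappa_m(L)}.$$

Since $J$ is normal, it follows that

$$\|LJv\|^2\le\|v\|^2+\kappa_m(L)\|v-LJv\|^2\quad\text{for all }v. \tag{23}$$

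(i) By translation, assume $x_0=0$. We choose the vectors $e_t\in H$ while the method runs. When it produces $q_t$, $t\le m+1$, choose a unit vector $e_t$ orthogonal to $q_1,\dots,q_t$ and $e_1,\dots,e_{t-1}$. If $t\le m$, return the value

$$Lb\,e_1+L\sum_{s<t}\langle q_t,e_s\rangle e_{s+1}. \tag{24}$$

Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_{m+1}$. Put $x^*=e_{m+1}$ and

$$Tx=x^*+LJ(\Pi x-x^*)=Lb\,e_1+LJ\Pi x. \tag{25}$$

Since $\Pi q_t\in\operatorname{span}\{e_s:s<t\}$, the values (24) are exactly $Tq_t$. The operator $T$ is $L$-Lipschitz. With $v=\Pi x-x^*$, we have the orthogonal decompositions

$$x-x^*=v+(x-\Pi x),\qquad x-Tx=(v-LJv)+(x-\Pi x).$$

As $\|v-LJv\|\ge(L-1)\|v\|$, the only fixed point is $x^*$. Since $Tx-x^*=LJv$, inequality (23) shows that $T\in\mathcal T(L,k)$.

Finally, $q_{m+1}\perp x^*$, which gives the asserted equality. It also gives $\|v\|\ge1$ for $x=q_{m+1}$, and hence the residual bound.

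(ii) Take $T=LJ$ and $x_0=e_{m+1}$. Then $\operatorname{Fix}(T)=\{0\}$, and $T\in\mathcal T(L,k)$ by (23). An $m$-stage step acts as the normal matrix $X=I+f(T)(T-I)$, where $f$ is a real polynomial of degree at most $m-1$.

Since $(T-I)x_0=-Lb\,e_1$, we have $Xx_0-x_0\in\operatorname{span}\{e_1,\dots,e_m\}$, so $\|Xx_0\|\ge1$. Normality, the spectral theorem, and Jensen's inequality give

$$\|X^nx_0\|^2=\langle(X^*X)^nx_0,x_0\rangle\ge\langle X^*Xx_0,x_0\rangle^n\ge1.$$

(iii) Given an orthonormal family $x^*,e_1,e_2,\dots$, define an isometry on its closed span by $Je_t=e_{t+1}$ and $Jx^*=ax^*-be_1$. Since $\|v-LJv\|\ge(L-1)\|v\|$, inequality (23) holds with $(L+1)/(L-1)$ in place of $\kappa_m(L)$.

Let $\Pi$ be the projection onto this span. As in (i), formula (25) defines $T\in\mathcal T(L,k)$ with $\operatorname{Fix}(T)=\{x^*\}$. This operator maps the weakly closed hyperplane $\{x^*\}^\perp$ into itself, which proves the first assertion.

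If $H$ is nonseparable, assume $x_0=0$, choose the $e_t$ as in (i) for all $t\ge1$, and always return (24). Afterwards choose a unit vector $x^*$ orthogonal to the countably many vectors $q_t$ and $e_t$. The resulting $T$ agrees with all returned values, and every $q_t$ lies in $\{x^*\}^\perp$. $\square$

**Corollary 11.** *Let $H$ be infinite-dimensional and $L>1$.*

*(i) There is a deterministic method that, for every $T\in\mathcal T(L,k)$ and every $x_0\notin\operatorname{Fix}(T)$, gets strictly closer to each fixed point with $m$ evaluations if and only if $k<\kappa_m(L)$.*

*(ii) Let $0<\epsilon<L-1$. There is a deterministic method that finds $y$ with $\|y-Ty\|\le\epsilon$ within a uniformly bounded number of evaluations, for all $T\in\mathcal T(L,k)$ with $\operatorname{dist}(x_0,\operatorname{Fix}(T))\le1$, if and only if $k<(L+1)/(L-1)$.*

*Proof.* Necessity in both parts follows from Theorem 10(i) and (5). Sufficiency in (i) follows from (15) when $m\ge2$. When $m=1$, apply (6) to the step $x-\xi(x-Tx)$ with $0<\xi<1-k$.

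For (ii), choose $m\ge2$ with $k<\kappa_m(L)$, take $\ell=L$ and $\xi=(\kappa_m(L)-k)/2$, and iterate $x_{n+1}=U_Tx_n$. Summing (14) gives

$$\min_{0\le n<\nu}\|(I-T)W_{m-1}x_n\|\le\frac{2\operatorname{dist}(x_0,\operatorname{Fix}(T))}{(\kappa_m(L)-k)\sqrt\nu}.\qquad\square$$

**Remark 12.** Lemma 5 also gives an improvement in the unconstrained setting of [10–14]. Let $F$ be $M$-Lipschitz and satisfy (4). Take $m\ge2$, $\theta=\pi/(m+1)$, $y_0=x$, and

$$y_t=x-\frac{\lambda_t}{M}Fy_{t-1}\quad(1\le t\le m-1),\qquad y=y_{m-1}.$$

For $g_t=Fy_t$, every bracket in (12) is nonnegative. Since $s_{m+1}=0$ and $\lambda_{m-1}=2\cos\theta$, we obtain $\langle Fy,x-y\rangle\ge M^{-1}\cos\theta\,\|Fy\|^2$. Therefore, for $\xi>0$,

$$\|x-\xi Fy-x^*\|^2\le\|x-x^*\|^2-\xi\Big(\frac{2\cos\theta}{M}-2\rho-\xi\Big)\|Fy\|^2.$$

Thus $m$ evaluations cover $\rho M<\cos(\pi/(m+1))$. For $m=2$ this is the bound $1/2$ of [11], and for $m=3$ it already exceeds the bound $1-1/e$ of [12]. Every $\rho M<1$ is covered with $O((1-\rho M)^{-1/2})$ evaluations per step.

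## 4. Numerical Examples

With $a=1/L$, the eigenvalue description in Lemma 4 gives

$$\kappa_3(L)=1+\frac{a^2+a\sqrt{a^2+8}}2,\qquad\kappa_4(L)=1+\frac{a+a^3+a(1+a)\sqrt{(1-a)^2+4}}2.$$

Table 1 evaluates these formulas and the bounds discussed in Section 1.

**Table 1:** Upper ends of the admissible ranges of $k$.

| $L$ | [5] | From [11] | From [13, 14] | $m=2$ | $m=3$ | $m=4$ | $m\to\infty$ |
|---|---|---|---|---|---|---|---|
| 1.25 | 1 | 1.444 | 1.889 | 1.800 | 2.496 | 3.103 | 9 |
| 2 | 1 | 1.333 | 1.667 | 1.500 | 1.843 | 2.086 | 3 |
| 7 | 1 | 1.125 | 1.250 | 1.143 | 1.212 | 1.251 | 1.333 |

The following example shows that (3) cannot be retained in Theorem 8, even in the range covered by two evaluations.

**Example 13.** Let $H_1=H_3=\mathbb R$ and $H_2=\mathbb C\cong\mathbb R^2$. Take $p=r=1$, $A=S_1=I$, $B=0$, $h\equiv0$, and

$$T_1y=\zeta y,\qquad\zeta=\frac{10+4\sqrt6\,\mathrm i}{7}.$$

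Then $\Omega=\{(0,0)\}$ and $L=|\zeta|=2$. The least constant in (2) for $T_1$ is $k=3/|1-\zeta|^2=7/5$.

The algorithm of [5, Theorem 8], whose relaxation parameters satisfy $\beta_n\in(\sigma,1-\sigma)$, gives

$$y_{n+1}=\big[1+(1-\beta_n)\xi(\zeta-1)(1+\eta\zeta)\big]y_n.$$

For every admissible $\eta<1/(1+\sqrt5)$,

$$\operatorname{Re}\big[(\zeta-1)(1+\eta\zeta)\big]=\frac{21-66\eta}{49}>0.$$

Hence $|y_n|\to\infty$ for every $y_0\ne0$ and every admissible choice of parameters.

On the other hand, $7/5<\kappa_2(2)=3/2$. Take $m=2$ and $\ell=9/4$, so that $\eta_1=4/13$ and $\kappa_2(\ell)-k=2/45$. With $\xi=1/45$, Theorem 8 shows that (16) converges to $(0,0)$ from every starting point, using the same two evaluations of $T_1$ per iteration.
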